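# A One-potential Proof of the High-probability Swap-regret Bound for Multi-agent Bandits in Unknown General-sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we revisit the swap regret of an agent who plays an unknown general-sum game repeatedly and sees only her own rewards. Huang and Pan [2023] state two high-probability bounds on the instantaneous swap regret of their algorithm LCE-IX. We give a short, self-contained proof of both, with the same algorithm, parameters and leading constants, and without the lower-order additive terms. The proof adds the realized regret to the exponential-weighting potential, bounds the exponential moment of one increment, and applies Markov's inequality. It needs no separate concentration inequality for the loss estimators and no conversion from mixed strategies to played arms. The expected-regret bound and the convergence to correlated equilibria follow.

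## 1 INTRODUCTION

In a *multi-armed bandit (MAB)* problem, a learner repeatedly chooses one of $K$ arms and is told the reward of that arm alone. When several learners share a resource, such as a wireless channel, each reward also depends on choices that the learner cannot see. This gives the model of *multi-agent bandits in an unknown general-sum game (MAB-UG)*, in which every agent faces the others as an adaptive adversary.

A natural performance measure here is the *swap regret* [Blum and Mansour, 2007]. It is the most that an agent could have gained over $T$ rounds by replacing each played arm $a$ with $F(a)$, for a function $F$ chosen in hindsight. Huang and Pan [2023], hereafter HP, study it for the algorithm *learning for correlated equilibrium with implicit exploration (LCE-IX)*. Their main result, Theorem 5.3, states that with probability at least $1-\delta$ the swap regret of the played arms is at most

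$$4K\sqrt{T\log K}+\Big(2+K\sqrt{T/\log K}\Big)\log(2/\delta) \tag{1}$$

for the learning rate $\eta_t=\sqrt{\log(K)/t}$, and at most

$$3K\sqrt{T\log(2K^2/\delta)}+\log(2/\delta) \tag{2}$$

for $\eta_t=\sqrt{\log(K^2/\delta)/t}$.

The difficulty is that the algorithm estimates losses weighted by the *probability* of an arm, whereas the regret counts the rounds in which the arm was *played*. HP bridge this gap with a concentration lemma built on two exponential processes. They then split the regret into three terms and apply the lemma with two different families of weights.

Our contribution is a proof of (1) and (2) without that lemma or that decomposition. For each $F$, we follow a single potential that contains the realized regret. In the exponential moment of its increment, the estimated loss and the played swapped loss cancel to first order. One tail bound per swap function then suffices.

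Sec. 2 compares the proof with earlier ones. Secs. 3 and 4 recall the model and the algorithm, Sec. 5 states the results, and Sec. 6 concludes. The complete proof of the regret bound is in Appendices A and B.

## 2 RELATED WORKS

**Implicit exploration:** The implicit exploration (IX) estimator is due to Kocák et al. [2014]. Neu [2015] proved a concentration lemma for it and used the lemma twice to bound the external regret. Our scalar estimates (12) and (14) come from his analysis. Using the log-probability of the comparator as a potential is classical [Freund and Schapire, 1999], and so is handling a decreasing learning rate by monotonicity [Bubeck and Cesa-Bianchi, 2012].

**Swap regret with bandit feedback:** Blum and Mansour [2007] introduced the reduction on which LCE-IX is built. Stoltz [2005] and Ito [2020] improved the pseudo-regret bounds. Jin et al. [2022] gave a high-probability bound of order $K\sqrt{T\log(K/\delta)}$ for the conditionally expected swap regret. Adding the Azuma–Hoeffding inequality and a union bound over $F$ extends this to the played arms. That route puts a further concentration step on top of a full IX analysis, and it gives the order of (2) for their algorithm rather than the stated bounds for LCE-IX. Huang [2025] develops a mirror-descent framework for the problem. We know that dissertation only through its abstract, so our comparison does not cover its proofs.

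The closest work is HP, from whose Appendix A we take the idea of applying Jensen's inequality with the weights (5). Table 1 compares what the analyses require.

Table 1: Tail bounds used in each analysis, before the union bound over comparators

| Analysis | Regret notion | Tail bounds |
|---|---|---|
| Neu [2015] | external | two uses of the IX lemma |
| Jin et al. [2022], extended as above | instantaneous swap | those of the IX analysis, then Azuma–Hoeffding |
| HP | instantaneous swap | four: two processes, each with two families of weights |
| This paper | instantaneous swap | one |

Our proof also avoids three steps of HP that do not hold as written.

- Their Appendix A treats the exponential of a martingale, denoted $S_t$, as a supermartingale. Jensen's inequality gives the opposite direction.
- Their Appendix B applies their inequality (8) with $1/\eta_T$ in place of $1/\gamma_T=2/\eta_T$.
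- Their display (16) uses $\eta_t$ in a potential defined with $\eta_{t+1}$.

The argument below uses none of their lemmas and shows that their theorem is true as stated.

## 3 PROBLEM FORMULATION

### 3.1 THE MAB-UG MODEL

There are $N$ agents, and agent $n$ has a set $A_n$ of $K_n\ge2$ arms. In each round the agents move simultaneously, using private randomness. If the others play $\mathbb A^t_{-n}$, then arm $b$ has loss

$$y^t_b:=1-u^t_n(b;\mathbb A^t_{-n})\in[0,1]$$

for agent $n$. The reward function $u_n^t$ may depend on the past, and the other agents may use any strategies. The agent draws $a^t$ from a distribution $p^t$ and observes only $y^t_{a^t}$.

We fix one agent and drop the subscript $n$. Let $\mathcal H_t$ be the $\sigma$-algebra generated by everything before round $t$ together with the vector $y^t$. The only property of the game that we use is

$$\Pr(a^t=b\mid\mathcal H_t)=p^t_b. \tag{3}$$

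### 3.2 SWAP REGRET

For a function $F:A\to A$ and a nonempty set $\mathcal F$ of such functions, define

$$R_t(F):=\sum_{s=1}^t\big(y^s_{a^s}-y^s_{F(a^s)}\big),\qquad R^{\rm swap}(T,\mathcal F):=\max_{F\in\mathcal F}R_T(F).$$

The second quantity is the instantaneous swap regret. We always have $|\mathcal F|\le K^K$ and $R^{\rm swap}(T,\mathcal F)\le T$.

## 4 THE LCE-IX ALGORITHM

LCE-IX runs one exponential-weighting subroutine for each arm $a$, with deterministic learning rates $\eta_1\ge\eta_2\ge\dots>0$. From its cumulative loss estimates, subroutine $a$ forms the distribution

$$q^t_{a,b}:=\frac{\exp(-\eta_t\hat L^{t-1}_{a,b})}{\sum_{c}\exp(-\eta_t\hat L^{t-1}_{a,c})}. \tag{4}$$

The stochastic matrix $(q^t_{a,b})$ has positive entries, so it has a unique stationary distribution $p^t$, which is also positive. Stationarity says that the weights

$$w^t_{a,b}:=\frac{p^t_a\,q^t_{a,b}}{p^t_b}\qquad\text{satisfy}\qquad\sum_a w^t_{a,b}=1\quad\text{for every }b. \tag{5}$$

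These weights divide the observed loss among the subroutines, as shown in Alg. 1. As in HP's theorem, the IX parameter is $\gamma_t=\eta_t/2$.

**Algorithm 1** LCE-IX [Huang and Pan, 2023]

Start from $\hat L^0_{a,b}=0$. In round $t=1,2,\dots$:

1. Compute $q^t$ by (4), and compute its stationary distribution $p^t$.
2. Play $a^t\sim p^t$ and observe $y^t_{a^t}$.
3. For all $a,b\in A$, set $\displaystyle \hat L^t_{a,b}=\hat L^{t-1}_{a,b}+\mathbf 1[a^t=b]\,\frac{w^t_{a,b}\,y^t_b}{q^t_{a,b}+\eta_t/2}$.

## 5 ANALYTICAL RESULTS FOR LCE-IX

### 5.1 REGRET BOUND

Fix a swap function $F$. Define

$$V_t(\eta):=R_t(F)+\sum_a\frac1\eta\log\Big(\frac1K\sum_c e^{\eta(\hat L^t_{a,F(a)}-\hat L^t_{a,c})}\Big),$$

and let $V_t:=V_t(\eta_t)$, with $\eta_0:=\eta_1$. Then $V_0=0$. Keeping only the term $c=F(a)$ in each inner sum gives

$$R_T(F)\le V_T+\frac{K\log K}{\eta_T}. \tag{6}$$

When the agent accumulates regret against $F$, the subroutines tend to move toward $F$, which lowers the second part of the potential. The following lemma shows that the two effects nearly cancel, even in an exponential moment.

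**Lemma 5.1.** *If $0<\lambda\le\eta_t/(1+\eta_t)$, then*

$$\mathbf E\big[e^{\lambda(V_t-V_{t-1})}\mid\mathcal H_t\big]\le1+\lambda K\eta_t+\frac{\lambda^2}2. \tag{7}$$

*Proof Sketch.* By (5), the agent's own loss drops out of the increment. What remains is a $w$-average of IX ratios, minus the swapped loss. After exponentiating and averaging over the played arm, we are left with $\lambda K\eta_t$ plus the $p^t$-average of $e^{-x}+x$ at $x=\lambda y^t_{F(a)}$. The linear term of $e^{-x}+x$ vanishes. See Appendix A for the full proof. □

**Theorem 5.2.** *Let $T\ge1$, $\delta\in(0,1)$ and $\Lambda:=\log(2K^2/\delta)$. Run LCE-IX with $\eta_t=\sqrt{L/t}$, where $0<L\le\Lambda$. Then, with probability at least $1-\delta$,*

$$R^{\rm swap}(T,\mathcal F)\le K(2L+\Lambda)\sqrt{T/L}. \tag{8}$$

*For $L=\log K$, the right-hand side equals*

$$4K\sqrt{T\log K}+K\sqrt{T/\log K}\,\log(2/\delta). \tag{9}$$

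*For every $L\in[\Lambda/4,\Lambda]$, and in particular for $L=\log(K^2/\delta)$, it is at most*

$$3K\sqrt{T\log(2K^2/\delta)}. \tag{10}$$

*Proof Sketch.* Iterate (7) with $\lambda=\eta_T/(1+\eta_T)$, apply Markov's inequality for each $F$, and use (6). Appendix B gives the details and the constants. □

Bounds (9) and (10) are (1) and (2) with the additive terms $2\log(2/\delta)$ and $\log(2/\delta)$ removed. Hence Theorem 5.2 contains both parts of HP's Theorem 5.3. It also covers the choice $L=\Lambda$ made in their appendix. The learning rate behind (9) does not involve $\delta$, so their expected-regret bound follows as well.

**Corollary 5.3.** *For $\eta_t=\sqrt{\log(K)/t}$,*

$$\mathbf E[R^{\rm swap}(T,\mathcal F)]\le4K\sqrt{T\log K}+2K\sqrt{T/\log K}.$$

*Proof.* Write the regret as $4K\sqrt{T\log K}+WK\sqrt{T/\log K}$. By (9), $\Pr(W>x)\le2e^{-x}$ for all $x\ge0$. Thus $\mathbf E[W]\le\int_0^\infty2e^{-x}\,dx=2$. □

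### 5.2 CONVERGENCE TO CORRELATED EQUILIBRIA

Suppose now that the reward functions do not change over time. A distribution $\mathbf P$ over action profiles is an *$\epsilon$-correlated equilibrium* if, for every agent $n$ and all $a,a'\in A_n$,

$$\sum_{\mathbb A_{-n}}\mathbf P(a;\mathbb A_{-n})\big(u_n(a';\mathbb A_{-n})-u_n(a;\mathbb A_{-n})\big)\le\epsilon .$$

The standard argument, also used by HP, gives the following consequence.

**Corollary 5.4.** *Let each agent $n$ run LCE-IX with $\eta_t=\sqrt{\log(NK_n^2/\delta)/t}$. With probability at least $1-\delta$, the empirical distribution of the first $T$ action profiles is an $\epsilon$-correlated equilibrium for*

$$\epsilon=\max_n3K_n\sqrt{\log(2NK_n^2/\delta)/T}.$$

*Almost surely, its distance to the set of correlated equilibria tends to zero.*

*Proof.* For the empirical distribution, the sum in the definition equals $R_T(F)/T$, where $F$ sends $a$ to $a'$ and fixes the other arms. The first claim follows from (10) at level $\delta/N$ and a union bound over the agents.

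For the second, (8) applies at level $T^{-2}$ once $T$ is large. By the Borel–Cantelli lemma, every agent's regret is almost surely at most $O(\sqrt T\log T)$. Hence every limit point of the empirical distributions is a correlated equilibrium, and the claim follows by compactness. □

## 6 CONCLUSION

We derived both high-probability swap-regret bounds for LCE-IX from a one-round inequality for a single potential. Keeping the played swapped loss inside the exponential moment removes the need for a separate concentration analysis. The dependence on $K$ is that of HP, so the proof does not narrow the $\sqrt K$ gap to the lower bound of Ito [2020].

## A PROOF OF LEMMA 5.1

*Proof.* We drop the index $t$ from $\eta,p,q,w,y$. Suppose that arm $b$ is played, and let $h_a:=w_{a,b}\,y_b/(q_{a,b}+\eta/2)$ be the amount added to $\hat L_{a,b}$.

By the power-mean inequality, $V_{t-1}(\cdot)$ is nondecreasing, so $V_{t-1}\ge V_{t-1}(\eta)$. Computing $V_t(\eta)-V_{t-1}(\eta)$ with (4) therefore gives

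$$V_t-V_{t-1}\le y_b-y_{F(b)}+\sum_a\Big(\mathbf 1[F(a)=b]\,h_a+\frac1\eta\log\big(1-q_{a,b}+q_{a,b}e^{-\eta h_a}\big)\Big). \tag{11}$$

Note that $q_{a,b}h_a=w_{a,b}y_b-\eta h_a/2\le1$. Using $\log(1+z)\le z$, and $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get

$$\frac1\eta\log\big(1-q_{a,b}+q_{a,b}e^{-\eta h_a}\big)\le-q_{a,b}h_a+\frac\eta2q_{a,b}h_a^2\le-w_{a,b}y_b+\eta h_a. \tag{12}$$

By (5), the terms $-w_{a,b}y_b$ cancel the $y_b$ in (11). Hence

$$\lambda(V_t-V_{t-1})\le-\lambda y_{F(b)}+\sum_aw_{a,b}\,\frac{s_{a,b}}{q_{a,b}+\eta/2},\qquad s_{a,b}:=\lambda\big(\eta+\mathbf 1[F(a)=b]\big)y_b. \tag{13}$$

The assumption on $\lambda$ ensures that $0\le s_{a,b}\le\eta$.

For $q>0$ and $0\le s\le\eta$, the ratio $u:=s/(q+\eta/2)$ lies in $[0,2)$. Since $k!\ge2^{k-1}$, the exponential series gives

$$e^u\le1+\frac u{1-u/2}=1+\frac s{q+(\eta-s)/2}\le1+\frac sq. \tag{14}$$

Now exponentiate (13), and apply Jensen's inequality with the weights (5), followed by (14):

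$$e^{\lambda(V_t-V_{t-1})}\le e^{-\lambda y_{F(b)}}\sum_aw_{a,b}\Big(1+\frac{s_{a,b}}{q_{a,b}}\Big)\le e^{-\lambda y_{F(b)}}+\frac1{p_b}\sum_ap_as_{a,b}.$$

The last step uses $w_{a,b}/q_{a,b}=p_a/p_b$ and $e^{-\lambda y_{F(b)}}\le1$.

Given $\mathcal H_t$, only $b$ is random, and by (3) its distribution is $p$. Since $\sum_bs_{a,b}\le\lambda K\eta+\lambda y_{F(a)}$, we conclude that

$$\mathbf E\big[e^{\lambda(V_t-V_{t-1})}\mid\mathcal H_t\big]\le\lambda K\eta+\sum_ap_a\big(e^{-\lambda y_{F(a)}}+\lambda y_{F(a)}\big)\le\lambda K\eta+1+\frac{\lambda^2}2.\qquad\square$$

## B PROOF OF THEOREM 5.2

*Proof.* The right-hand side of (8) is at least $2K\eta_TT$, and the regret is at most $T$. So we may assume that $\eta_T\le1/(2K)$.

Take $\lambda:=\eta_T/(1+\eta_T)$, which is allowed in Lemma 5.1 for every $t\le T$. Since $V_0=0$ and $V_{t-1}$ is $\mathcal H_t$-measurable, iterating (7) gives

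$$\mathbf E\big[e^{\lambda V_T}\big]\le\exp\Big(\lambda K\sum_{t=1}^T\eta_t+\frac{\lambda^2T}2\Big).$$

By Markov's inequality and a union bound, with probability at least $1-\delta$, all $K^K$ functions $F$ satisfy

$$V_T\le K\sum_{t=1}^T\eta_t+\frac{\lambda T}2+\frac1\lambda\log\frac{K^K}\delta .$$

Insert this into (6) and multiply by $\eta_T$. Since $\eta_T\sum_{t\le T}\eta_t\le2L$ and $\eta_T\lambda T\le L\le\Lambda$,

$$\begin{aligned}
\eta_T\,R^{\rm swap}(T,\mathcal F)&\le2KL+K\log K+\frac\Lambda2+(1+\eta_T)\log\frac{K^K}\delta\\
&\le2KL+2K\log K+2\log\frac1\delta+\frac12\log(2K^3)\\
&\le2KL+K\Lambda .
\end{aligned}$$

The second line uses $\eta_T\log(K^K/\delta)\le\frac12\log(K/\delta)$. The third uses $2\le K$ and $2K^3\le4^K$. The latter is an equality at $K=2$ and persists by induction, because $(1+1/K)^3<4$. This proves (8).

Substituting $L=\log K$ gives (9). For $\Lambda/4\le L\le\Lambda$, we have

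$$3\sqrt{L\Lambda}-(2L+\Lambda)=\big(2\sqrt L-\sqrt\Lambda\big)\big(\sqrt\Lambda-\sqrt L\big)\ge0,$$

which gives (10). Finally, $L=\log(K^2/\delta)=\Lambda-\log2$ lies in this range because $\Lambda\ge3\log2$. □
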